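\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A Gaussian threshold for the metric entropy of Fourier ratio classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized signals on $\Z_N$ with Fourier ratio at most $r$ have metric entropy of order $r^2\log(eN/r^2)$. We show that the logarithm disappears for bounded signals. At every fixed scale their entropy has order $r^2$, as soon as $r$ exceeds a power of $\log N$.

This follows from an exact threshold. Let $p\ge4$ be even, and consider real signals with $L^p$ norm at most $1$ and Wiener norm at most $r$. Their entropy at scale $\epsilon$ has order $r^2\log(N/r^2)$ below the radius $\epsilon_p=((p-1)!!)^{-1/p}$, and order $r^2$ between $\epsilon_p$ and $1$. The number of noisy random samples needed to estimate such a signal makes the same jump at the same radius.

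The results hold on every finite abelian group and require no sparsity. The proof shows that any part of a signal whose frequencies are expensive to describe contributes to its moments like Gaussian noise.
\end{abstract}

\section{Introduction}

Let $f$ be a signal on $\Z_N$, or on any finite abelian group $G$ with $N$ elements. We take $L^q$ norms with respect to the uniform probability measure, and write $\|f\|_A$ for the Wiener norm, the sum of the moduli of the Fourier coefficients. The Fourier ratio
$$
FR(f)=\frac{\|f\|_A}{\|f\|_2}
$$
has been studied as a measure of complexity in approximation, recovery and learning \cite{Aldaleh,BIN}. The guiding principle is that $FR(f)^2$ behaves like a dimension.

Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite{IHKV} tested this principle on covering numbers. They proved that the unit signals with Fourier ratio between $r$ and $2r$ have entropy of order $r^2\log(eN/r^2)$ at small fixed scales; compare the classical estimates for $\ell^1$ balls \cite{Pisier,Schutt}. The two factors have different origins. Their phase-orbit construction, which changes the signs of about $r^2$ coefficients, accounts for $r^2$. The logarithm pays for the positions of these coefficients, and it reappears in the minimax theory of sparse regression \cite{RWY}.

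A signal with freely chosen frequencies, however, has nearly Gaussian values, whereas signals in practice often have limited amplitude. We ask how much entropy survives a restriction on the amplitude. Put
$$
B_p(r)=\{f:G\to{\mathbb R}:\ \|f\|_p\le1,\ \|f\|_A\le r\},
\qquad
\epsilon_p=((p-1)!!)^{-1/p},\qquad \epsilon_\infty=0 .
$$
For even $p$, the number $\epsilon_p$ is the standard deviation of a centered Gaussian variable with $L^p$ norm $1$. Our main result, Theorem \ref{entropy}, states that for $p\in\{4,6,8,\dots,\infty\}$, fixed $\epsilon$, and $(\log N)^A\le r\le c\sqrt N$, the covering numbers in $L^2$ satisfy
\begin{equation}\label{intro}
\log N_\epsilon(B_p(r))\asymp
\begin{cases}
r^2\log(N/r^2), & 0<\epsilon<\epsilon_p,\\
r^2, & \epsilon_p<\epsilon<1.
\end{cases}
\end{equation}
For $p=4$ the jump occurs at $3^{-1/4}$. For $p=\infty$ only the second case occurs, so $r^2$ is the dimension of the class of bounded signals, with no logarithmic correction.

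The reason is that the positions of the frequencies carry almost no information. Theorem \ref{containers} constructs only $e^{\delta r^2}$ sets of $O(r^2)$ frequencies such that every signal in $B_p(r)$ has energy at most $\epsilon_p^2+\delta$ outside one of them. Theorem \ref{sampling} shows that \eqref{intro} also gives the number of noisy random samples needed for estimation with error $\epsilon$. Thus a bounded signal can be estimated from $O(r^2)$ samples, although its significant frequencies are unknown.

We know of no earlier improvement on the bound $r^2\log(eN/r^2)$ for $B_\infty(r)$ in this range. The closest result in spirit is Sanyal's theorem \cite{Sanyal} that the spectrum of a Boolean function with $k$ nonzero Fourier coefficients spans a space of dimension $O(\sqrt k\log k)$. It relies on exact sparsity and on the function taking two values, and neither property is available here. Logarithms do remain necessary for some stronger tasks. Identifying a $k$-sparse Boolean function on $\Z_2^n$ exactly takes order $kn$ random examples \cite{HR,Ye}. Burstein, Iosevich and Krause \cite{BIK} proved that $O(r^2\log(2r)\log(eN/r^2))$ random points preserve the energy of all signals with Fourier ratio at most $r$ simultaneously, and for the Walsh system this order is sharp in a wide range.

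We now outline the proof. A small random sample of the Fourier series of $f$ is cheap to describe. Products of such samples predict further frequencies of $f$, and we set aside everything that can be predicted in this way. On the remaining frequencies, the failure of prediction is an approximate Gaussian integration by parts formula. We can therefore switch off these frequencies and add Gaussian noise in their place, with a variance depending on the point of $G$, while hardly changing the $p$th moment. One such step shrinks the set of candidate frequencies from size $r^2e^{\lambda}$ to size $r^2e^{\lambda^{3/4}}$. We repeat it until $\lambda$ is constant. The accumulated noise has $L^p$ norm at most about $1$, so its standard deviation is at most about $\epsilon_p$.

Several ingredients are borrowed. The sampling is Maurey's empirical method \cite{Pisier}. Describing a large set by a small fingerprint is the idea of the container method \cite{BMS,ST}, and testing a multilinear form on samples goes back to weak regularity \cite{FK}. The integration by parts follows Stein \cite{Stein}, with a correction of Onsager type as in \cite{TAP}. The variance is constructed with a quadratic partition of unity, as in IMS localization \cite{CFKS}.

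\section{Definitions}

Throughout, $N=|G|\ge3$ and $\ell=\log N$. We write $\mu$ for the uniform probability measure on $G$, and all integrals are with respect to $\mu$. The dual group $\wh G$ is written additively, with characters $e_\xi$, and
$$
\wh f(\xi)=\int f\,\overline{e_\xi},\qquad \|f\|_A=\sum_\xi|\wh f(\xi)|.
$$
The spectrum of $f$ is the support of $\wh f$. For $E\subset\wh G$, let $P_Ef=\sum_{\xi\in E}\wh f(\xi)e_\xi$. The set $j\Gamma$ is the $j$-fold sumset of $\Gamma$. A \emph{piece of $h$ on $U$} is a function $u$, possibly complex, with spectrum in $U$ and $|\wh u|\le|\wh h|$.

The covering number $N_\epsilon({\mathcal F})$ is the least number of closed $L^2$ balls of radius $\epsilon$ that cover ${\mathcal F}$. The centers are arbitrary. Requiring them to lie in ${\mathcal F}$, as in \cite{IHKV}, changes the scale by at most a factor of two.

Fix an even integer $p\ge4$. Implied constants may depend on $p$. For a standard Gaussian variable $Z$, $y\in{\mathbb R}$ and $v\ge0$, define
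$$
\Phi(y,v)=\E(y+\sqrt v\,Z)^p=\sum_{i=0}^{p/2}\binom p{2i}(2i-1)!!\,v^iy^{p-2i}.
$$
Then
\begin{equation}\label{Phi}
\Phi_v=\tfrac12\Phi_{yy},\qquad
\Phi\ge\epsilon_p^{-p}v^{p/2},\qquad
v^i|y|^j\le1+\Phi\quad(2i+j\le p).
\end{equation}

For $T\subset\wh G$, a \emph{$(T,n)$-sum} is a function $\sum_{i=1}^n\zeta_ie_{\xi_i}$ with $\xi_i\in T$ and with each $\zeta_i$ equal to zero or to a fourth root of unity.

\section{Auxiliary results}

\begin{lemma}\label{maurey}
There are at most $(e(4|T|+n)/n)^n$ distinct $(T,n)$-sums. If $u$ has spectrum in $T$ and $\|u\|_A\le s$, there is a random $(T,n)$-sum $Y_1+\dots+Y_n$, with independent identically distributed terms, such that $X=\frac{2s}n\sum Y_i$ satisfies $\E X=u$ and, for all $x\in G$ and $t>0$,
$$
\E|X(x)-u(x)|^2\le\frac{4s^2}n,\qquad
\Pb(|X(x)-u(x)|\ge t)\le4e^{-nt^2/(16s^2)}.
$$
The probability that $Y_i$ is a nonzero multiple of $e_\xi$ is at most $|\wh u(\xi)|/s$.
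\end{lemma}

\begin{proof}
There are $\binom{4|T|+n}{n}$ multisets of $n$ terms. Separating real and imaginary parts, write $\wh u(\xi)=\sum_{\zeta^4=1}c_{\xi,\zeta}\zeta$ with $c_{\xi,\zeta}\ge0$ and $\sum_\zeta c_{\xi,\zeta}\le2|\wh u(\xi)|$. Let $Y_i=\zeta e_\xi$ with probability $c_{\xi,\zeta}/(2s)$, and $Y_i=0$ otherwise. The tail bound is Hoeffding's inequality.
\end{proof}

We call $X$ an \emph{$n$-term sample of $u$ at scale $s$}.

\begin{lemma}\label{onesided}
If $S$ is a sum of independent centered real random variables, each bounded in modulus by $\beta$, then $\Pb(S\ge-2\beta)\ge1/16$.
\end{lemma}

\begin{proof}
Let $\sigma^2=\E S^2$. If $\sigma\le\beta$, use Chebyshev's inequality. Otherwise $\E S^4\le4\sigma^4$, so H\"older's inequality gives $\E S_+=\frac12\E|S|\ge\sigma/4$. By Cauchy--Schwarz, $\Pb(S>0)\ge1/16$.
\end{proof}

The next four lemmas carry out one step of the iteration. In all of them we assume that
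\begin{equation}\label{standing}
\lambda_{\min}\le\lambda\le\ell,\qquad \ell^A\le r\le\sqrt N,\qquad
T\subset\wh G,\quad |T|\le r^2e^\lambda,\qquad \Omega\subset G,
\end{equation}
where $\lambda_{\min}$ and $A$ are sufficiently large in terms of $p$. In particular, every quantity of size $\ell^{O(1)}$ below is much smaller than $r$. Put
$$
J=\lceil\lambda^{2/3}\rceil,\quad V=\lambda^{7/6},\quad n=\lceil r^2\lambda^{-8}\rceil,\quad
\theta=\lambda^{-10},\quad Q=\lambda^{10p},\quad \eta=Q^{-3},\quad M=Q^4.
$$
By Lemma \ref{maurey},
\begin{equation}\label{count}
\text{there are at most $e^{O(n'\lambda)}$ distinct $(T,n')$-sums whenever $n'\ge r^2M^{-6}$.}
\end{equation}
This also bounds the number of subsets of $T$ with at most $n'$ elements.

We define five finite families. They do not depend on the signal.
\begin{itemize}
\item ${\mathcal X}$ consists of the $(T,n)$-sums multiplied by $2r/n$.
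\item ${\mathcal N}$ is a family of real functions that approximates, uniformly to within $\ell^{-20p}$, every real function of Wiener norm at most $\ell^p$. By Lemma \ref{maurey} and a union bound over $G$, we may take $\log|{\mathcal N}|\le\ell^{O(1)}$.
\item ${\mathcal W}$ consists of the real functions $W$ with $\|W\|_2\le Q$ whose Fourier coefficients are Gaussian integers multiplied by $\theta/2$. They satisfy $\|W\|_A\le2Q^2/\theta$, and $\log|{\mathcal W}|\le\ell^{O(1)}$.
\item ${\mathcal O}$ consists of the sets
$$
\Omega\cap\{q\le\lambda^8\}\cap\bigcap_{j=0}^J\{|X_j|\le\lambda^8\},\qquad q\in{\mathcal N},\quad X_j\in{\mathcal X}.
$$
\item ${\mathcal D}$ consists of the empty set and the sets $\{\xi:|\wh F(\xi)|\ge1/(2\lambda r)\}$, where $\|F\|_2\le M$ and
$$
F=1_{\Omega'}\,q\,X_1\cdots X_j-W(X_1+\dots+X_j)
$$
for some $1\le j<p$, $\Omega'\in{\mathcal O}$, $q\in{\mathcal N}$, $W\in{\mathcal W}$ and $X_i\in{\mathcal X}$.
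\end{itemize}
By \eqref{count} and Parseval's identity,
\begin{equation}\label{families}
\log|{\mathcal O}|+\log|{\mathcal D}|\lesssim r^2\lambda^{-6},\qquad
|D|\le4\lambda^2M^2r^2\quad(D\in{\mathcal D}).
\end{equation}

The members of ${\mathcal D}$ are our predictions. They detect the large coefficients of a power of the signal, once a linear term has been subtracted.

\begin{lemma}[Prediction]\label{prediction}
Let $H$ be real, with spectrum in $T$, $\|H\|_A\le r$ and $\|H\|_2\le1$. Let $1\le j<p$ and $b=1_{\Omega'}q$, where $\Omega'\in{\mathcal O}$ and $q\in{\mathcal N}$. Suppose that
$$
\|1_{\Omega'}H\|_{4p}\le\lambda^{10},\qquad \|b\|_\infty\le2\lambda^{10(p-1-j)}.
$$
Put $w=bH^{j-1}$. There is $W\in{\mathcal W}$ with $\|\wh w-\wh W\|_\infty\le\theta$, and a random set $D\in{\mathcal D}$, such that $\Psi=bH^j-jWH$ satisfies
$$
\Pb(\xi\in D)\ge16^{-p}\qquad\text{whenever }|\wh\Psi(\xi)|\ge\frac1{\lambda r}.
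$$
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_j$ be independent $n$-term samples of $H$ at scale $r$. Pointwise, $\E|X_i|^4\lesssim(|H|+\lambda^4)^4$. Hence
\begin{equation}\label{moments}
\E\|bX_1\cdots X_iH^{i'}\|_4^4\le Q^4\qquad(i+i'\le j).
\end{equation}
In particular $\|w\|_2\le Q$. We obtain $W$ by rounding the real and imaginary parts of $\wh w$ toward zero, to multiples of $\theta/2$.

We replace the copies of $H$ by samples one at a time. Put
$$
\Psi_i=bX_1\cdots X_iH^{j-i}-W\bigl(X_1+\dots+X_i+(j-i)H\bigr),\qquad
w_i=bX_1\cdots X_{i-1}H^{j-i}.
$$
Then $\Psi_0=\Psi$, $w_1=w$, and
\begin{equation}\label{increment}
\Psi_i-\Psi_{i-1}=(X_i-H)(w_i-W).
\end{equation}

First we show that $\wh w_i$ stays close to $\wh w$. Let $\nu(\xi)\le|\wh H(\xi)|/r$ be the probability that a term of $X_i$ is nonzero and has frequency $\xi$. Then $\sum\nu(\xi)^2\le r^{-2}$. For a fixed function $y$, expansion of the fourth moment and Young's inequality give
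$$
\E\sum_\gamma\bigl|\wh{(X_i-H)y}(\gamma)\bigr|^4
\lesssim\frac{r^4}{n^4}\Bigl(n^2\sum_\gamma\bigl(\nu*|\wh y|^2\bigr)(\gamma)^2+n\sum_\gamma|\wh y(\gamma)|^4\Bigr)
\lesssim\frac{\lambda^{24}}{r^2}\|y\|_2^4 .
$$
Apply this conditionally to $w_{i+1}-w_i=(X_i-H)\,bX_1\cdots X_{i-1}H^{j-i-1}$, and use \eqref{moments}. Outside an event of probability $O(\lambda^{24}Q^4\theta^{-4}r^{-2})$, we obtain
\begin{equation}\label{uniform}
\|\wh w_i-\wh W\|_\infty\le2\theta
\end{equation}
for every $i\le j$. Also $\E\|\Psi_j\|_2\lesssim Q+\lambda^4\|W\|_A\lesssim Q^3$, so $\|\Psi_j\|_2\le M$ outside an event of probability $O(1/Q)$. Let $D$ be the member of ${\mathcal D}$ defined by $F=\Psi_j$ when this norm bound holds, and let $D$ be empty otherwise.

Fix $\xi$ with $|\wh\Psi(\xi)|\ge1/(\lambda r)$, and choose a unimodular $z$ with $z\wh\Psi(\xi)>0$. Condition on $X_1,\dots,X_{i-1}$. If \eqref{uniform} holds for this $i$, then by \eqref{increment} the $i$th increment of $\operatorname{Re}z\wh\Psi_i(\xi)$ is a sum of independent centered variables bounded by
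$$
\beta=8r\theta/n\le8/(\lambda^2r).
$$
By Lemma \ref{onesided}, with conditional probability at least $1/16$, either \eqref{uniform} fails for this $i$ or the increment is at least $-2\beta$. This alternative holds for all $i$ with probability at least $16^{-j}$. After removing the two exceptional events, we have, with probability at least $16^{-p}$, both $\|\Psi_j\|_2\le M$ and
$$
|\wh\Psi_j(\xi)|\ge\frac1{\lambda r}-2j\beta\ge\frac1{2\lambda r}.\qedhere
$$
\end{proof}

We next choose the frequencies to set aside. To measure boundedness up to a small error in $L^2$, we use the norm
$$
\|u\|_*=\inf\{\|u_1\|_\infty+M\|u_2\|_2:\ u=u_1+u_2\},
$$
whose dual norm is $\max\{\|F\|_1,\|F\|_2/M\}$. For a signal $h$, write $a_\xi=|\wh h(\xi)|$, and call $a(E)=\sum_{\xi\in E}a_\xi$ the mass of $E$.

\begin{lemma}[Setting frequencies aside]\label{aside}
Let $h$ be real, with spectrum in $T$, $\|h\|_A\le r$ and $\|h\|_2\le1$. There are symmetric sets $R,\Gamma\subset\wh G$, with $0\in\Gamma$, $|\Gamma|\le M^2$ and $|R|\le r^2M^{O(J)}$, such that the part $U$ of the spectrum of $h$ outside $R$ has the following properties.
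\begin{enumerate}
\item[(i)] Every piece $u$ of $h$ on $U$ satisfies $\|u\|_*\le\lambda(\|u\|_A/r)^{1/2}+1/M$.
\item[(ii)] $\sum_{\xi\in U}a_\xi a_{\xi-\gamma}\le\eta$ for every $\gamma\notin\Gamma$.
\item[(iii)] $a(U\cap(\xi+2J\Gamma))\le V/r$ for every $\xi\in T$.
\item[(iv)] $a(U\cap D)\le r\lambda^{-4}$ for every $D\in{\mathcal D}$.
\end{enumerate}
As $h$ varies, the pair $(R,\Gamma)$ takes at most $\exp(O(r^2\lambda^{-1/6}))$ values.
\end{lemma}

\begin{proof}
Start with $U$ equal to the spectrum of $h$. We remove sets from $U$ in succession; each property persists when $U$ shrinks. First remove the at most $r^2/V$ frequencies with $a_\xi>V/r$. By \eqref{count}, there are $\exp(O(r^2\lambda^{-1/6}))$ possibilities for this set.

\emph{Property (i).} Choose a piece $u$ on $U$ that maximizes $\|u\|_*-\lambda(\|u\|_A/r)^{1/2}$. Stop if the maximum is at most $1/M$. Otherwise put $\tau=\|u\|_A/r\le1$. Since
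$$
1/M<\|u\|_*\le M\|u\|_2\le M\sqrt{V\tau},
$$
we have $\tau\ge M^{-5}$. Let $X$ be an $n'$-term sample of $u$ at scale $\tau r$. Splitting $X-u$ at a large multiple of the height $\tau r\sqrt{(\log M)/n'}$, we see from Lemma \ref{maurey} that
$$
\E\|X-u\|_*\lesssim\tau r\sqrt{(\log M)/n'}.
$$
Take $n'=\lceil C\tau r^2\lambda^{-2}\log M\rceil$ with $C$ large, and fix an outcome with $\|X-u\|_*\le\lambda\sqrt\tau/8$.

Let $F$ have dual norm at most $1$ and satisfy $\int X\overline F=\|X\|_*$. We choose $F$ by a fixed rule depending only on the $(T,n')$-sum underlying $X$. The set $E=\{|\wh F|\ge1/r\}$ has at most $M^2r^2$ elements, and $|\int(u-P_Eu)\overline F|\le\tau\le\lambda\sqrt\tau/4$. Testing $P_Eu$ against $F$ therefore gives
$$
\|P_Eu\|_*\ge\|u\|_*-\lambda\sqrt\tau/2.
$$
The maximality of $u$ now forces $\|P_Eu\|_A\ge\tau r/4$. Remove $E$ from $U$ and repeat.

The total mass is at most $r$, so the values of $\tau$ add up to at most $4$. There are thus at most $4M^5$ rounds, and $\sum n'\lesssim r^2\lambda^{-2}\log M$. The list of the integers $n'$ has at most $\exp(\ell^{O(1)})$ possibilities. Each $n'$ is at least $r^2M^{-6}$, so by \eqref{count} the sums have $\exp(O(r^2\lambda^{-1}\log\lambda))$ possibilities altogether.

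\emph{Property (ii).} The sums in (ii) are the Fourier coefficients of $u^+h^+$, where $u^+=\sum_{\xi\in U}a_\xi e_\xi$ and $h^+=\sum_\xi a_\xi e_\xi$. Let $\Gamma$ consist of $0$, the frequencies at which this coefficient exceeds $\eta$, and their negatives. By (i), $u^+=u_1+u_2$ with $\|u_1\|_\infty\le2\lambda$ and $\|u_2\|_2\le2\lambda/M$. The coefficients of $u_2h^+$ are at most $2\lambda/M\le\eta/2$, and $\|u_1h^+\|_2\le2\lambda$. Hence $|\Gamma|\lesssim\lambda^2\eta^{-2}$, and so $|\Gamma|\le M^2$. There are at most $\exp(\ell^{O(1)})$ possibilities for $\Gamma$.

\emph{Properties (iii) and (iv).} While some translate $\xi+2J\Gamma$ violates (iii), remove it. This happens at most $r^2/V$ times, so the set of centers has $\exp(O(r^2\lambda^{-1/6}))$ possibilities. Then, while some $D\in{\mathcal D}$ violates (iv), remove it. This happens at most $\lambda^4$ times, which gives $\exp(O(r^2\lambda^{-2}))$ possibilities by \eqref{families}.

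Finally, let $R$ be the union of all removed sets and their negatives. The size bounds above give $|R|\le r^2M^{O(J)}$.
\end{proof}

We now switch off the frequencies far from $R$. Let $d$ be the word metric on $\wh G$ generated by $\Gamma$, with the value $\infty$ allowed. Define
\begin{equation}\label{Ht}
\varphi_\xi=\frac\pi2\min\Bigl\{1,\frac{(d(\xi,R)-1)_+}J\Bigr\},\qquad
H_t=\sum_\xi\cos(t\varphi_\xi)\wh h(\xi)e_\xi\quad(0\le t\le1).
\end{equation}
The functions $H_t$ are real, $H_0=h$, and $H_1$ has spectrum in $R+J\Gamma$. If $\varphi_\xi\neq0$, then $\xi+\Gamma$ is disjoint from $R$. The next lemma supplies the variance of the noise that replaces the lost energy. A dot denotes differentiation in $t$.

\begin{lemma}[The variance]\label{variance}
There are functions $u_t\ge0$, smooth in $t$, with $u_0=0$, $\|u_t\|_A\le V$, and
$$
\|P_\Gamma(2H_t\dot H_t+\dot u_t)\|_A\lesssim\lambda^{-1/6}\log^2\lambda,\qquad
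\|\dot u_t-P_\Gamma\dot u_t\|_2\lesssim\sqrt{V\eta}.
$$
\end{lemma}

\begin{proof}
Put $L=J/(2\log\lambda)$ and $\rho=(\lambda r)^{-1/2}$. For $\xi\in U$ define a vector $\alpha_\xi\in{\mathbb R}^U$ and a number $s_\xi$ by
$$
\alpha_\xi(z)=\sqrt{a_z}\,e^{-d(\xi,z)/L}\,1_{\{d(\xi,z)\le J\}},\qquad
s_\xi^2=|\alpha_\xi|^2+\rho^2 .
$$
The kernel $\kappa(\xi,\xi')=\langle\alpha_\xi,\alpha_{\xi'}\rangle/(s_\xi s_{\xi'})$ is positive semidefinite, takes values in $[0,1]$, and vanishes when $d(\xi,\xi')>2J$.

Suppose that $\xi,\xi'\in U$ and $d(\xi,\xi')\le1$. Since $e^{-J/L}=\lambda^{-2}$, Lemma \ref{aside}(iii) gives
$$
|\alpha_\xi-\alpha_{\xi'}|\le\frac2L|\alpha_\xi|+\lambda^{-2}\sqrt{V/r}\le\frac{3s_\xi}L .
$$
The unit vectors $(\alpha_\xi,\rho)/s_\xi$ and $(\alpha_{\xi'},\rho)/s_{\xi'}$ are therefore within $6/L$ of each other. Computing their inner product yields
$$
1-\kappa(\xi,\xi')\le\frac{18}{L^2}+\frac{\rho^2}{2s_\xi^2}+\frac{\rho^2}{2s_{\xi'}^2}.
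$$
Moreover $s_\xi^2\ge\frac12a(U\cap(\xi+\Gamma))$. Using (iii) again, we obtain
\begin{equation}\label{kernel}
\sum_{\substack{\xi,\xi'\in U\\ \xi-\xi'\in\Gamma}}a_\xi a_{\xi'}\bigl(J^{-2}+1-\kappa(\xi,\xi')\bigr)
\lesssim\frac V{L^2}+r\rho^2\lesssim\lambda^{-1/6}\log^2\lambda .
\end{equation}

Define
$$
u_t=\sum_{\xi,\xi'\in U}\kappa(\xi,\xi')\sin(t\varphi_\xi)\sin(t\varphi_{\xi'})\,\wh h(\xi)\overline{\wh h(\xi')}\,e_{\xi-\xi'} .
$$
This function is nonnegative because $\kappa$ is positive semidefinite. By (iii), $\|u_t\|_A\le V$ and $\|\dot u_t\|_A\le\pi V$. By (ii), the coefficients of $\dot u_t$ outside $\Gamma$ are at most $\pi\eta$. These two facts give the $L^2$ estimate.

Finally, expand $P_\Gamma(H_t^2+u_t)$ as a sum over pairs in the spectrum of $h$ with $\xi-\xi'\in\Gamma$. Pairs with $\varphi_\xi=\varphi_{\xi'}=0$ contribute a constant in $t$. In every other pair both frequencies lie in $U$, and the multiplier of $\wh h(\xi)\overline{\wh h(\xi')}e_{\xi-\xi'}$ is
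$$
\cos\bigl(t(\varphi_\xi-\varphi_{\xi'})\bigr)-(1-\kappa(\xi,\xi'))\sin(t\varphi_\xi)\sin(t\varphi_{\xi'}).
$$
Since $|\varphi_\xi-\varphi_{\xi'}|\le\pi/(2J)$, its derivative is $O(J^{-2}+1-\kappa(\xi,\xi'))$. Now apply \eqref{kernel}.
\end{proof}

\begin{lemma}[One reduction step]\label{step}
Under \eqref{standing}, there is a family of at most $\exp(r^2\lambda^{-1/7})$ pairs $(T',\Omega')$, each satisfying
$$
|T'|\le r^2e^{\lambda^{3/4}},\qquad \Omega'\subset\Omega,\qquad \mu(\Omega\setminus\Omega')\le\lambda^{-6},
$$
with the following property. Suppose that $h$ is real with spectrum in $T$, that $v\ge0$, and that
$$
\|h\|_A\le r,\qquad\|h\|_2\le1,\qquad\|v\|_A\le\ell^{3/2},\qquad\int_\Omega\Phi(h,v)\le2 .
$$
Then there are a pair $(T',\Omega')$ in the family, a real function $h'$ with spectrum in $T'$, and a function $u\ge0$ with $\|u\|_A\le\lambda^{7/6}$, such that $\wh{h'}$ is $\wh h$ times a multiplier with values in $[0,1]$, and
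\begin{align}
\int_{\Omega'}\Phi(h',v+u)&\le\int_\Omega\Phi(h,v)+\lambda^{-1/7},\label{stepa}\\
\|h\|_2^2-\|h'\|_2^2&\le\int u+\lambda^{-1/7}.\label{stepb}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemmas \ref{aside} and \ref{variance}, and put $T'=R+J\Gamma$, $h'=H_1$, $u=u_1$ and $v_t=v+u_t$. Then $|T'|\le r^2M^{O(J)}\le r^2e^{\lambda^{3/4}}$. We will choose $\Omega'$ in ${\mathcal O}$, so the number of pairs is bounded by Lemma \ref{aside} and \eqref{families}. Since $0\in\Gamma$, integrating the first estimate of Lemma \ref{variance} over $t$ proves \eqref{stepb}.

\emph{The choice of $\Omega'$.} For $0\le j\le J$, let $h_j$ be the part of $h$ on the frequencies with $\varphi_\xi=\pi j/(2J)$. Let $X_j$ be an $n$-term sample of $h_j$ at scale $r$. Lemma \ref{maurey} gives
$$
\E\,\mu\{|X_j|>\lambda^8\}\le5\lambda^{-8},\qquad
\E\int_{\{|X_j|\le\lambda^8\}}|h_j|^{4p}\lesssim\lambda^{32p}.
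$$
For the second estimate, note that at a point where $|h_j|=s\ge2\lambda^8$, the event $|X_j|\le\lambda^8$ has probability at most $4\exp(-s^2/(64\lambda^8))$. Fix outcomes for which both quantities, summed over $j$, are at most three times their expectations. Choose $q\in{\mathcal N}$ with $\|q-v\|_\infty\le1$, and let $\Omega'$ be the resulting member of ${\mathcal O}$. As $\int_\Omega v\le3$ by \eqref{Phi}, we have $\mu(\Omega\setminus\Omega')\le\lambda^{-6}$. As $|H_t|\le\sum_j|h_j|$, we also have, for all $t$,
\begin{equation}\label{cutoff}
\|1_{\Omega'}H_t\|_{4p}\le\lambda^{10},\qquad v_t\le\lambda^9\text{ on }\Omega'.
\end{equation}

\emph{Integration by parts.} Put $\Pi(t)=\int_{\Omega'}\Phi(H_t,v_t)$. Fix $t$, and write $H=H_t$ and $g=\dot H_t$. We claim that, for $i\ge0$ and $j\ge1$ with $2i+j=p-1$,
\begin{equation}\label{stein}
\int_{\Omega'}g\,v_t^iH^j=j\int_{\Omega'}v_t^iH^{j-1}P_\Gamma(gH)+O\Bigl(\frac{1+\Pi(t)}\lambda\Bigr).
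\end{equation}
The function $2g/\pi$ is a piece of $h$ on $\{\xi\in U:\varphi_\xi\ne0\}$. For $E\subset U$, write $g_E=P_Eg$. Properties (ii) and (iii) of Lemma \ref{aside} imply
\begin{equation}\label{gH}
|\wh{g_EH}(\gamma)|\lesssim\eta\quad(\gamma\notin\Gamma),\qquad
\|P_\Gamma(g_EH)\|_A\lesssim\frac{a(E)V}r .
\end{equation}
Here we used that $\xi+\Gamma$ misses $R$ whenever $\wh g(\xi)\neq0$.

Since $\|v_t^i\|_A\le\ell^p$, we may replace $v_t^i$ in \eqref{stein} by a member $q$ of ${\mathcal N}$. By \eqref{cutoff} and \eqref{gH}, the error is $O(\ell^{-20p}QV)$. Put $b=1_{\Omega'}q$. The hypotheses of Lemma \ref{prediction} hold by \eqref{cutoff}; let $w,W,\Psi$ be as in that lemma. By \eqref{Phi} and \eqref{cutoff},
$$
\|w\|_1+\|bH^j\|_1\lesssim1+\Pi(t),\qquad \|bH^j\|_2\le Q.
$$
Separating the frequencies in $\Gamma$ from the others, we get from \eqref{gH}, for every $E\subset U$,
\begin{equation}\label{onsager}
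\Bigl|\int g_EHW-\int w\,P_\Gamma(g_EH)\Bigr|\lesssim\theta V+\eta\|W\|_A\lesssim\frac1\lambda .
\end{equation}
Taking $E=U$ reduces \eqref{stein} to the estimate $|\int g\Psi|\lesssim(1+\Pi(t))/\lambda$.

Now let $E=\{\xi\in U:|\wh\Psi(\xi)|\ge1/(\lambda r)\}$, which is symmetric because $\Psi$ is real. Then $|\int(g-g_E)\Psi|\lesssim1/\lambda$. By Lemma \ref{prediction} and Lemma \ref{aside}(iv),
$$
16^{-p}a(E)\le\E\,a(U\cap D)\le r\lambda^{-4}.
$$
Lemma \ref{aside}(i) therefore gives $\|g_E\|_*\lesssim1/\lambda$, and duality gives
$$
\Bigl|\int g_E\,bH^j\Bigr|\lesssim\frac{1+\Pi(t)}\lambda .
$$
Finally, \eqref{gH} and \eqref{onsager} give $|\int g_EHW|\lesssim\lambda^{-4}V\|w\|_1+1/\lambda$. This proves \eqref{stein}.

\emph{Conservation of the moment.} The polynomial $\Phi_y$ is a linear combination of the monomials $v^iy^j$ with $2i+j=p-1$. By \eqref{stein} and the identity $\Phi_v=\frac12\Phi_{yy}$,
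$$
\dot\Pi(t)=\frac12\int_{\Omega'}\Phi_{yy}(H_t,v_t)\Bigl[P_\Gamma(2H_t\dot H_t+\dot u_t)+(\dot u_t-P_\Gamma\dot u_t)\Bigr]+O\Bigl(\frac{1+\Pi(t)}\lambda\Bigr).
$$
On $\Omega'$, the function $\Phi_{yy}(H_t,v_t)$ has $L^1$ norm $O(1+\Pi(t))$ and $L^2$ norm $O(Q)$. Since $Q\sqrt{V\eta}\le1/\lambda$, Lemma \ref{variance} yields
$$
|\dot\Pi(t)|\lesssim(1+\Pi(t))\,\lambda^{-1/6}\log^2\lambda .
$$
As $\Pi(0)\le\int_\Omega\Phi(h,v)\le2$, Gr\"onwall's inequality proves \eqref{stepa}.
\end{proof}

The last lemma contains the two constructions needed for the lower bounds.

\begin{lemma}\label{lower}
For each $0<\epsilon<1$ there is $c>0$, depending on $\epsilon$ and $p$, such that the following hold when $1/c\le r\le c\sqrt N$.
\begin{enumerate}
\item[(a)] Some probability measure on $B_\infty(r)$ gives every $L^2$ ball of radius $\epsilon$ measure at most $e^{-cr^2}$.
\item[(b)] If $\epsilon<\epsilon_p$, some probability measure on $B_p(r)$ gives every such ball measure at most $e^{-cr^2\log(N/r^2)}$.
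\end{enumerate}
\end{lemma}

\begin{proof}
We may take the centers to be real. If $\|f\|_2=\sigma$ and $\|f-h\|_2\le\epsilon'<\sigma$, then $h\ne0$ and
\begin{equation}\label{angle}
\langle f,h/\|h\|_2\rangle\ge(\sigma^2-\epsilon'^2)^{1/2}.
\end{equation}

(a) Fix $\delta>0$ with $\epsilon'=\epsilon+2\sqrt\delta<1$, and put $k=\lfloor\delta r^2/4\rfloor$. Write $G=\prod_i\Z_{N_i}$, and let $s$ be the first index with $N_1\cdots N_s\ge k$. Split $\Z_{N_s}$ into $\lceil k/(N_1\cdots N_{s-1})\rceil$ intervals, each of length $l$ or $l+1$ for some $l\ge1$. Prescribing the first $s-1$ coordinates and one of these intervals divides $G$ into between $k$ and $2k$ cells, each of measure at most $2/k$.

Let $g$ take an independent random sign on each cell. Let $f$ be the average of the translates of $g$ by the set
$$
I=\{0\}^{s-1}\times\{0,\dots,\lceil\delta l\rceil-1\}\times\prod_{i>s}\Z_{N_i}.
$$
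Then $|f|\le1$, and $f=g$ outside a set of measure at most $\delta$. By Cauchy--Schwarz and Parseval's identity, $\|f\|_A\le\mu(I)^{-1/2}\le(4k/\delta)^{1/2}\le r$. If $\|f-h\|_2\le\epsilon$, then $\|g-h\|_2\le\epsilon'$. By \eqref{angle} and Hoeffding's inequality, this has probability at most $\exp(-(1-\epsilon'^2)k/4)$.

(b) Let $\psi_1,\dots,\psi_N$ be the real orthonormal basis formed by the real characters and the functions $\sqrt2\operatorname{Re}e_\xi$, $\sqrt2\operatorname{Im}e_\xi$, one pair for each conjugate pair of nonreal characters. Then $\|\psi_j\|_A\le\sqrt2$ and $\sum_j\psi_j^2=N$. Fix $\sigma\in(\epsilon,\epsilon_p)$ and put $k=\lfloor r^2/2\rfloor$. For a uniformly random $k$-element set $S$ and independent random signs, let
$$
f=\frac\sigma{\sqrt k}\sum_{j\in S}\pm\psi_j .
$$
Then $\|f\|_2=\sigma$ and $\|f\|_A\le r$. At each point, $k^{-1}\sum_{j\in S}\psi_j^2$ lies in $[0,2]$, has mean $1$, and has variance at most $1/k$. The even moments of a sum of random signs are bounded by those of the Gaussian with the same variance. Hence
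$$
\E\|f\|_p^p\le(\sigma/\epsilon_p)^p\bigl(1+O(k^{-1/2})\bigr),
$$
and $f\in B_p(r)$ with probability bounded below.

Put $\beta=(\sigma^2-\epsilon^2)^{1/2}$. Given $h\neq0$, let $I$ be the set of indices with $|\langle h/\|h\|_2,\psi_j\rangle|\ge\beta/(2\sqrt k)$, so that $|I|\le4k/\beta^2$. If $\|f-h\|_2\le\epsilon$, then \eqref{angle} and Cauchy--Schwarz force $|S\cap I|\ge\beta^2k/4$. This has probability at most $2^k(|I|/N)^{\beta^2k/4}$. Conditioning on $f\in B_p(r)$ and taking $c$ small completes the proof.
\end{proof}

\section{Main entropy theorem}

We first locate the spectrum.

\begin{theorem}\label{containers}
Let $p\ge4$ be even and $\delta>0$. There are constants $A=A(p)$ and $C=C(p,\delta)$ such that the following holds for every finite abelian group $G$ of order $N\ge3$ and every $r\ge(\log N)^A$. There is a family ${\mathcal T}$ of at most $e^{\delta r^2}$ subsets of $\wh G$, each with at most $Cr^2$ elements, such that every $f\in B_p(r)$ satisfies
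$$
\sum_{\xi\notin T}|\wh f(\xi)|^2\le\epsilon_p^2+\delta
$$
for some $T\in{\mathcal T}$.
\end{theorem}

\begin{proof}
If $r>\sqrt N$, take ${\mathcal T}=\{\wh G\}$. Otherwise fix a large $\lambda_*=\lambda_*(p,\delta)\ge\lambda_{\min}$. Put $\lambda_0=\ell$ and $\lambda_{s+1}=\lambda_s^{3/4}$, and let $S$ be the first index with $\lambda_S<\lambda_*$. The sum
$$
\Delta=\sum_{s<S}\lambda_s^{-1/7}
$$
tends to zero as $\lambda_*\to\infty$, uniformly in $N$. We assume that $\Delta\le\min\{1,\delta\}$.

Start from $T_0=\wh G$, $\Omega_0=G$, $h_0=f$ and $v_0=0$. For $s<S$, apply Lemma \ref{step} with $\lambda=\lambda_s$ to obtain $T_{s+1}$, $\Omega_{s+1}$, $h_{s+1}$ and $v_{s+1}=v_s+u_s$. Its hypotheses persist, because
$$
\|v_s\|_A\le\sum_{s'<s}\lambda_{s'}^{7/6}\le\ell^{3/2},\qquad
\int_{\Omega_s}\Phi(h_s,v_s)\le\|f\|_p^p+\Delta\le1+\Delta .
$$
The family of possible next pairs depends only on the current pair. So $T_S$ takes at most $e^{\Delta r^2}$ values as $f$ varies, and $|T_S|\le e^{\lambda_*}r^2$. Let ${\mathcal T}$ consist of these values.

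It remains to bound the lost energy. By \eqref{Phi}, $\int_{\Omega_s}v_s^2\le3$, and hence $\int_{\Omega_s\setminus\Omega_{s+1}}v_s\lesssim\lambda_s^{-3}$. Also $\mu(G\setminus\Omega_{s+1})\le2\lambda_s^{-6}$ and $u_s\le\lambda_s^{7/6}$. Together with \eqref{stepb}, these estimates give
$$
\|h_s\|_2^2-\|h_{s+1}\|_2^2\le\int_{\Omega_{s+1}}v_{s+1}-\int_{\Omega_s}v_s+O(\lambda_s^{-1/7}).
$$
Sum over $s$. Since $h_S$ has spectrum in $T_S$ and $|\wh h_S|\le|\wh f|$,
$$
\sum_{\xi\notin T_S}|\wh f(\xi)|^2\le\|f\|_2^2-\|h_S\|_2^2\le\int_{\Omega_S}v_S+O(\Delta).
$$
By H\"older's inequality and \eqref{Phi},
$$
\int_{\Omega_S}v_S\le\Bigl(\int_{\Omega_S}v_S^{p/2}\Bigr)^{2/p}\le\epsilon_p^2(1+\Delta)^{2/p}.
$$
Taking $\lambda_*$ sufficiently large finishes the proof.
\end{proof}

\begin{theorem}\label{entropy}
Let $p\in\{4,6,8,\dots,\infty\}$ and $0<\epsilon<1$, with $\epsilon\ne\epsilon_p$. Put
$$
{\mathcal H}=\begin{cases}r^2\log(N/r^2),&\epsilon<\epsilon_p,\\ r^2,&\epsilon>\epsilon_p.\end{cases}
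$$
There are positive constants $A,c,C$, depending only on $p$ and $\epsilon$, such that for every finite abelian group of order $N\ge3$ and every $r$ with $(\log N)^A\le r\le c\sqrt N$,
$$
c\,{\mathcal H}\le\log N_\epsilon(B_p(r))\le C\,{\mathcal H}.
$$
For $\epsilon>\epsilon_p$, the upper bound holds for all $r\ge(\log N)^A$.
\end{theorem}

\begin{proof}
If $c$ is small, the assumptions force $N$, and hence $r$, to be large. The lower bounds then follow from Lemma \ref{lower} and the inclusion $B_\infty(r)\subset B_p(r)$. For $\epsilon<\epsilon_p$, the upper bound follows from Lemma \ref{maurey} with $T=\wh G$ and $\lceil4r^2/\epsilon^2\rceil$ terms.

Suppose that $\epsilon>\epsilon_p$. Since $\epsilon_q\to0$ as $q\to\infty$ and $B_\infty(r)\subset B_q(r)$, we may assume that $p$ is finite. Apply Theorem \ref{containers} with $\delta=(\epsilon^2-\epsilon_p^2)/2$. Given $f$, choose the corresponding $T\in{\mathcal T}$. Some sample $X$ of $P_Tf$ at scale $r$, with $\lceil4r^2/\delta\rceil$ terms, satisfies $\|X-P_Tf\|_2^2\le\delta$. By orthogonality, $\|f-X\|_2^2\le\epsilon_p^2+2\delta=\epsilon^2$. Because $|T|\le Cr^2$, Lemma \ref{maurey} leaves only $e^{O(r^2)}$ possibilities for $X$ for each of the $e^{\delta r^2}$ sets $T$.
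\end{proof}

We record the consequence for the complex layers of \cite{IHKV}. In our normalization these are
$$
C_2(r)=\{f:\Z_N\to{\mathbb C}:\ \|f\|_2=1,\ r\le FR(f)\le2r\}.
$$

\begin{corollary}
For $B\ge1$ and $\epsilon>0$ there are constants $A,C$ such that, for $N\ge3$ and $r\ge(\log N)^A$,
$$
\log N_\epsilon\bigl(\{f\in C_2(r):\|f\|_\infty\le B\}\bigr)\le Cr^2 .
$$
\end{corollary}

\begin{proof}
The real and imaginary parts of $f/B$ belong to $B_\infty(2r)$. Cover each at scale $\min\{\epsilon,1\}/(2B)$.
\end{proof}

\section{Sampling complexity via metric entropy}

Suppose that we observe
$$
(x_i,y_i),\qquad y_i=f(x_i)+Z_i,\qquad 1\le i\le m,
$$
where the $x_i$ are uniform on $G$, the $Z_i$ are standard Gaussian, and all these variables are independent. Let $m_\epsilon({\mathcal F})$ be the least $m$ for which some estimator $\widetilde f$ satisfies $\Pb(\|\widetilde f-f\|_2\le\epsilon)\ge2/3$ for each $f\in{\mathcal F}$. The passage from entropy to estimation is classical \cite{YB}. We give an argument that preserves the critical radius.

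\begin{theorem}\label{sampling}
Under the hypotheses of Theorem \ref{entropy}, after adjusting its constants,
$$
c\,{\mathcal H}\le m_\epsilon(B_p(r))\le C\,{\mathcal H}.
$$
In particular, for each fixed $0<\epsilon<1$, the sample complexity of $B_\infty(r)$ has order $r^2$.
\end{theorem}

\begin{proof}
Choose $0<\epsilon'<\epsilon$ on the same side of $\epsilon_p$ as $\epsilon$, and take a real $\epsilon'$-net of cardinality $e^{O({\mathcal H})}$. Truncate its members to $[-K,K]$. Since $\|f\|_4\le1$, truncating $f$ changes it by at most $1/K$ in $L^2$. For large $K$, the truncated functions therefore form a net of radius $\epsilon''=\epsilon'+1/K<\epsilon$.

Put $\beta=(\epsilon^2-\epsilon''^2)/4$, and let $y_i'$ be $y_i$ truncated to $[-4K/\beta,4K/\beta]$. For $h$ in the net, define
$$
S(h)=\frac1m\sum_{i=1}^my_i'h(x_i).
$$
As $\E y_i^2\le2$, the mean of $S(h)$ is within $\beta/2$ of $\langle f,h\rangle$. If $m\ge C{\mathcal H}$, Hoeffding's inequality and a union bound show that, with probability at least $2/3$, we have $|S(h)-\langle f,h\rangle|\le\beta$ for every $h$ in the net. On this event, a minimizer $\widetilde f$ of $\|h\|_2^2-2S(h)$ satisfies
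$$
\|\widetilde f-f\|_2^2\le\epsilon''^2+4\beta=\epsilon^2 .
$$

For the lower bound, draw $f$ from the appropriate measure in Lemma \ref{lower}. Compare the joint law of $f$ and the data with the law in which $y_i=Z_i$. Their relative entropy is $\frac m2\E\|f\|_2^2\le m/2$. Under the second law the data are independent of $f$, so any estimator succeeds with probability at most $e^{-c{\mathcal H}}$. If it succeeds with probability at least $2/3$ under the first law, the data processing inequality gives
$$
\tfrac23c\,{\mathcal H}\le\tfrac m2+\log2 .
$$
Since ${\mathcal H}$ is large, the lower bound follows.
\end{proof}

\section{Conclusion and future work}

In the range considered here, the logarithm in the entropy of a Fourier ratio class is present exactly at those scales where the amplitude constraint leaves room for a Gaussian component. Bounded signals leave no such room at any fixed scale. We close with four questions that the proof does not answer.

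\begin{enumerate}
\item \textbf{Small Fourier ratio.} Some lower bound on $r$ is necessary. On $\Z_2^a\times\Z_2^b$, the addressing functions $f(x,y)=\chi_x(y)$, with an arbitrary character $\chi_x$ for each $x$, lie in $B_\infty(2^a)$ and have entropy of order $2^ab$ at small scales. Is $r^2+r\log N$ the correct order for bounded signals on $\Z_2^n$ and $\Z_N$ for all $r$?

\item \textbf{The critical window.} Our constants deteriorate as $\epsilon$ approaches $\epsilon_p$. What is the entropy at the critical radius? Does the threshold $1/\|Z\|_p$ persist for every real $p>2$?

\item \textbf{Other orthonormal systems.} We used translations of frequencies in Lemmas \ref{prediction}--\ref{variance}. Does Theorem \ref{containers} hold for every uniformly bounded orthonormal system?

\item \textbf{Algorithms.} The estimator in Theorem \ref{sampling} searches an exponentially large net. Can bounded signals be estimated from $O(r^2)$ random samples in time polynomial in $N$?
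\end{enumerate}

\end{document}
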